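# Nearly minimax $H^2$ reconstruction of Kron-reduced models for unweighted undirected networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many nodes a reduced network needs in order to reach a prescribed $H^2$ accuracy. Consider a stable Laplacian system on a connected, undirected, unweighted graph with $n$ nodes, unit capacities, bounded degrees and leaks, and $k$ input-output nodes. We prove that it has a Kron-reduced model with $O(k\epsilon^{-1}\log^{7/2}n)$ nodes and relative $H^2$ error at most $\epsilon$. Only the node capacities are reconstructed, and they are obtained from $O(\log n)$ convex quadratic programs. An absolute error bound holds for arbitrary degrees whenever the weights and capacities are bounded from below. Two worst-case lower bounds, on graphs of degree at most three, show that the result is close to optimal. First, a linear model of any kind may need $\Omega(k\log(n/k))$ states to reach relative error $1/2$. Second, with $O(\log^2 r)$ input-output nodes, every undirected network of order $r$ may have relative error at least $1/(r\,\mathrm{polylog}\,r)$, whatever its graph, nonnegative weights, capacities, and scalar port gains.

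**Index Terms—** Error bound, Kron reduction, model reduction, network system

## I. INTRODUCTION

Thermal networks, RC circuits, and leaky consensus protocols are described by

$$M\dot x(t)=-Lx(t)+Bu(t),\qquad y(t)=B^\top x(t).\tag{1}$$

Here $L\in\mathbb R^{n\times n}$ is a loopy Laplacian matrix, $M$ is the diagonal matrix of node capacities, and $B$ selects the $k$ actuated or measured nodes, called terminals. Balanced truncation approximates (1) with a known error bound [1], but its states are no longer nodes of a network. For a physical interpretation, one wants a reduced model

$$M_r\dot x_r(t)=-L_rx_r(t)+B_ru(t),\qquad y_r(t)=B_r^\top x_r(t)\tag{2}$$

that is again a network, with $r\ll n$ nodes and a graph inherited from (1).

Such models are produced by Kron reduction [2] and by clustering [3]–[6]. They can be improved afterwards by tuning parameters on the fixed reduced graph. Edge weights are tuned in [7]. Sato [8] reconstructs a diagonal shift and the input and output matrices, proves convergence to a stationary point under a compactness assumption, and greatly improves a Kron-reduced model of a small unweighted network. The retained nodes are chosen by hand there. It is left open which nodes should be retained, how many are needed, and how much accuracy any reconstruction can deliver.

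The available error bounds do not settle these questions. Those in [4]–[6] depend on the quality of a given partition and do not say that a good small partition exists. Leiter and Zelazo [9] certify a chosen interface-preserving projection, and they note that Kron reduction lacks a guarantee away from zero frequency. The closest result is that of Fornace and Lindsey [10]. They bound the error of a structure-preserving compression at time $t$ by a multiple of $\varepsilon_{\rm Ny}/t$, where $\varepsilon_{\rm Ny}$ is the Nyström error of the selected nodes. Their bound covers the whole state, and on a cycle $\varepsilon_{\rm Ny}$ is at least of order $(n/r)^2$. We know of no earlier result that guarantees a small relative $H^2$ error with polylogarithmically many nodes per terminal for all unweighted graphs of bounded degree.

This paper gives such a guarantee and shows that its rate cannot be improved in the worst case. Our results are the following.

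(i) Suppose that the graph is connected and undirected, and that all edge weights and capacities are at least one. We select nodes, apply Kron reduction, and reconstruct only $M_r$. For a design parameter $N\ge\max\{k,3\}$, the error at frequency $\omega$ is $O(kN^{-1}\log^2N\,|\omega|^{-1/2})$. For unit capacities and bounded degrees, the order is $O(N\log n)$ (Theorem 2).

(ii) If, in addition, $M=I_n$ and the diagonal of $L$ is bounded, as in the example of [8], then relative $H^2$ error $\epsilon$ is reached with
$$r=O(k\epsilon^{-1}\log^{7/2}n)\tag{3}$$
nodes (Corollary 1). The stability margin does not enter. With $O(k\epsilon^{-3}\log^{9/2}n)$ nodes and edges, the reduced graph can instead be a minor of the original one, so that planar networks remain planar (Corollary 2).

(iii) On cycles, every stable linear model with relative error below $1/2$ has order $\Omega(k\log(n/k))$ (Theorem 3).

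(iv) For each $r$ there is an unweighted network of degree at most three, with $O(\log^2r)$ terminals and $r^{O(1)}$ nodes, on which every undirected reduced network of order $r$ has relative error at least $1/(r\,\mathrm{polylog}\,r)$ (Theorem 4). Thus no choice of graph, nonnegative edge weights, shift, or scalar port gains improves the exponent of $\epsilon$ in (3).

Several ingredients are known. Redistributing the capacitors of eliminated nodes is standard in circuit reduction [11], and graded grids for one-dimensional problems are studied in [12]. Our nodes are selected by the divisible sandpile [13], which is a discrete partial balayage [14] and is used for local clustering in [15]. Theorem 3 uses the scaled Hankel operator of [16], and Corollary 2 uses the static sparsifiers of [17]. Theorem 4 is related in spirit to the study of graphs that imitate the spectrum of the hypercube [18].

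Section II states the assumptions and the problem. Section III decomposes the capacities into layers and localizes the frequency response. Section IV presents the algorithm and its error bounds, Section V proves the lower bounds, and Section VI concludes.

**Notation:** We write $\|\cdot\|_2$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the conjugate transpose. Moreover, $\|G\|_{H^2}^2:=\frac1{2\pi}\int_{\mathbb R}\|G(\mathrm i\omega)\|_F^2\,d\omega$. The indicator vector of a set $F$ is $\mathbf 1_F$, and $e_v:=\mathbf 1_{\{v\}}$. The symbols $\le$ and $|\cdot|$ act entrywise on vectors and matrices, and $\preceq$ is the semidefinite order. We write $p\lesssim q$ or $p=O(q)$ for an inequality up to a universal constant, and $p\asymp q$ if it holds in both directions.

## II. PROBLEM SETTING

### A. Assumption

The graph of (1) is connected and undirected, with node set $V$ and $n=|V|\ge2$. Its edge weights, capacities, and leaks satisfy
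$$w_{uv}\ge1,\qquad m_v\ge1,\qquad g_v\ge0,\qquad g\ne0 .$$
Let $L_0$ be the weighted Laplacian, $L:=L_0+\operatorname{diag}(g)\succ0$, and $M:=\operatorname{diag}(m)$. The terminal set is $T$, with $|T|=k\ge1$, and $B:=(e_a)_{a\in T}$. We put
$$G(s):=B^\top(L+sM)^{-1}B,\qquad \mathcal E(x):=x^\dagger L_0x,$$
$$\mu:=\sum_vm_v,\qquad \Delta:=\max_v\frac{\deg(v)}{m_v},$$
where $\deg(v)$ is the number of neighbors of $v$. Distinct input and output sets correspond to a submatrix of $G$, so our absolute error bounds cover them too.

We call (1) a *unit network* if all weights and capacities equal one, all degrees are at most three, and all leaks equal a common value in $(0,1]$.

### B. Reduced models

Let $\hat m\ge0$ have support $X\supset T$, and put $Y:=V\setminus X$. The *Kron model with capacities $\hat m$* is (2) with $r=|X|$ and
$$L_r:=L_{XX}-L_{XY}L_{YY}^{-1}L_{YX},\qquad M_r:=\operatorname{diag}(\hat m_X),\tag{4}$$
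where $B_r$ consists of the rows of $B$ in $X$. The matrix $L_r$ is a positive definite loopy Laplacian (Appendix A). Hence $-M_r^{-1}L_r$ is stable and has exactly the interconnection structure of the Kron reduction. By block elimination, the transfer function of (2) is
$$G_r(s)=B^\top\big(L+s\operatorname{diag}(\hat m)\big)^{-1}B.\tag{5}$$
In particular, $G_r(0)=G(0)$.

For the lower bound we admit a much larger class. A *structured model of order $r$* is
$$\tilde G(s)=D_2\tilde B^\top(\tilde L+s\tilde M)^{-1}\tilde BD_1.\tag{6}$$
Here $\tilde L\in\mathbb R^{r\times r}$ is symmetric positive definite with nonpositive off-diagonal entries, and $\tilde M\succ0$ is diagonal. The columns of $\tilde B$ are standard basis vectors, and $D_1,D_2$ are real diagonal matrices. This class contains Kron models and clustered models with any nonnegative edge weights. It is closed under stability-preserving shifts as in [8], and under rescaling of each input and output.

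### C. Problem

**Problem 1:** Given $\epsilon>0$, find $\hat m$ with small support such that the $H^2$ error of (5) is at most $\epsilon$, in absolute or relative terms. Determine whether other structured models can be substantially smaller in the worst case.

## III. THEORETICAL ANALYSIS

By (5), we must understand the effect of moving capacity inside a fixed resistive network. For a diagonal $M'\succeq0$ and $\sigma>0$, define the mutually dual norms
$$\|x\|_\sigma^2:=x^\dagger(L+\sigma M')x,\qquad \|b\|_{\sigma,*}^2:=b^\dagger(L+\sigma M')^{-1}b .$$
The matrix $M'$ will be clear from the context. We use three elementary facts.

First, $|p+sq|\ge(p+|s|q)/3$ for $p,q\ge0$ and $|\arg s|\le3\pi/4$. For such $s$, let $x$ be supported on $F\subset V$ and satisfy $(L+sM')x=b$ on $F$. Multiplying by $x^\dagger$ gives
$$\|x\|_{|s|}\le3\|b\|_{|s|,*}.\tag{7}$$

Second, if $\operatorname{Re}s=\sigma>0$, the Neumann series about the diagonal part gives
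$$\big|((L+sM')_{FF})^{-1}\big|\le((L+\sigma M')_{FF})^{-1}.\tag{8}$$
In particular, the right side is nonnegative, and $|b|\le b'$ implies $\|b\|_{\sigma,*}\le\|b'\|_{\sigma,*}$.

Third, since the weights are at least one, every simple path $\pi$ with $|\pi|$ edges from $u$ to $v$ satisfies
$$|x(u)-x(v)|^2\le|\pi|\sum_{\{p,q\}\in\pi}w_{pq}|x(p)-x(q)|^2.\tag{9}$$

### A. Layers of capacity

Pour an amount $S$ of sand on the terminals, and let each node $v$ keep at most $m_v$ and pass the excess to its neighbors. The next lemma records the standard properties of the final state.

**Lemma 1:** Let $0<S<\mu$ and $f:=(S/k)\mathbf 1_T$. The problem
$$\text{minimize}\ \ \tfrac12\mathcal E(\psi)+(m-f)^\top\psi\qquad\text{subject to}\ \ \psi\ge0\tag{10}$$
has a unique solution. Put $\nu:=f-L_0\psi$ and $F:=\operatorname{supp}\psi$. Then:

(i) $0\le\nu\le m$, $\mathbf 1^\top\nu=S$, $\nu=m$ on $F$, and
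$$\nu(v)=f(v)+\sum_{u\sim v}w_{uv}\psi(u)\qquad(v\notin F).\tag{11}$$

(ii) $F\neq V$, and every connected component of $F$ contains a terminal.

(iii) $\psi$ and $\nu$ are nondecreasing in $S$.

*Proof:* Write $\psi=t\mathbf 1+\psi^\circ$ with $t=\min\psi\ge0$. The objective equals $\frac12\mathcal E(\psi^\circ)+(m-f)^\top\psi^\circ+t(\mu-S)$. It is coercive by (9), so a minimizer exists. The optimality conditions state that $\nu\le m$, with equality on $F$. Formula (11) follows from the definition of $\nu$, and (i) follows.

Since $S<\mu$, we have $F\ne V$. If a component $F'$ of $F$ contained no terminal, then $\mathbf 1_{F'}^\top L_0\psi=-\mathbf 1_{F'}^\top m<0$. The left side is the sum of $w_{uv}\psi(u)$ over the edges with $u\in F'$ and $v\notin F$, so it is nonnegative. This proves (ii).

Let $(\psi',\nu')$ be a solution for $S'\ge S$, and suppose that $\max(\psi-\psi')>0$. At a maximizing node $v$ we have $\nu(v)=m_v\ge\nu'(v)$, so $(L_0(\psi-\psi'))(v)\le0$. All neighbors of $v$ are therefore maximizing nodes too. Connectivity gives $F=V$, a contradiction. Hence $\psi\le\psi'$, which for $S'=S$ also proves uniqueness. Finally, $\nu\le m=\nu'$ on $\operatorname{supp}\psi'$, and $\nu\le\nu'$ elsewhere by (11). $\square$

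Fix an integer $N$ with $\max\{k,3\}\le N<\mu$, and put
$$J:=\lceil\log_2(\mu/N)\rceil,\qquad S_j:=2^jN,\qquad j^-:=\max\{j-1,0\}.$$
For $0\le j<J$, let $(\psi_j,\nu_j,F_j)$ be given by Lemma 1 with $S=S_j$. Put $\nu_J:=m$, $F_J:=V$, and $U_j:=F_j\cup T$. Let $z_*$ and $z_0$ be the restrictions of $\nu_0$ to $U_0$ and to $V\setminus U_0$, extended by zero, and let $z_j:=\nu_j-\nu_{j-1}$ for $j\ge1$. Then
$$m=z_*+z_0+z_1+\dots+z_J.\tag{12}$$
We call $z_j$ the $j$th *layer*. Since $N\ge k$, Lemma 1 gives $\nu_j\ge1$ on $U_j$. It also gives the following properties for $0\le j\le J$.

(a) $z_*\ge1$ on $T$.

(b) $z_j\ge0$, $\mathbf 1^\top z_j\le S_j$, and $z_j=0$ on $F_{j^-}$.

(c) $|U_j|\le S_j$, and $U_j$ induces at most $k$ components. Every node of $\operatorname{supp}z_j$ lies in $U_j$ or has a neighbor in $F_j$.

### B. Lumping of a layer

Put $\ell_0:=k/N$, $\ell_j:=2^j$ for $j\ge1$, and $\theta_j:=\ell_j(\ell_j+2)$. Then $\theta_0\le3k/N$, $\theta_j\le3\cdot4^j$, and $\theta_{j+1}\ge2\theta_j$.

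**Lemma 2:** For $0\le j\le J$, there is a map $\tau_j$ of $\operatorname{supp}z_j$ into itself, with at most $4S_j/\ell_j$ values, such that
$$\sum_vz_j(v)\,|x(v)-x(\tau_jv)|^2\le4\theta_j\,\mathcal E(x)\qquad\text{for all }x\in\mathbb C^V.\tag{13}$$

*Proof:* Write $\ell=\ell_j$. In each component of $U_j$, take a spanning tree and a closed walk that traverses each tree edge twice. Attach each node of $\operatorname{supp}z_j\setminus U_j$ to one neighbor in $U_j$, and call the connecting edge its pendant edge. The *position* of a node of $\operatorname{supp}z_j$ is the first time at which the walk visits it or, if it lies outside $U_j$, visits its chosen neighbor.

Each node with $z_j(v)>\ell$ forms a group by itself. In each component, sort the other nodes of $\operatorname{supp}z_j$ by position. Cut this list greedily into maximal consecutive groups whose total $z_j$-weight is at most $2\ell$ and whose positions differ by at most $\ell$.

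Apart from the last group of each list, every group either has weight greater than $\ell$ or starts more than $\ell$ positions before the next group. The walks have total length at most $2S_j$. The number of groups is thus at most $S_j/\ell+2S_j/\ell+k\le4S_j/\ell$.

Let $\tau_j$ send each group to one of its members. Singleton groups contribute nothing to (13). For any other group $C$, let $E_C$ consist of the pendant edges of its members and the edges walked between its first and last positions. Any two members are joined in $E_C$ by a path with at most $\ell+2$ edges. By (9), the group contributes at most $2\ell(\ell+2)$ times the energy of $x$ on $E_C$. Every edge belongs to at most two of the sets $E_C$, and (13) follows. $\square$

Define the lumped layer $\hat z_j:=\sum_vz_j(v)e_{\tau_jv}$. Like $z_j$, it vanishes on $F_{j^-}$. For $-1\le i\le J$, put
$$M^{(i)}:=\operatorname{diag}\Big(z_*+\sum_{j\le i}\hat z_j+\sum_{j>i}z_j\Big),\qquad G^{(i)}(s):=B^\top(L+sM^{(i)})^{-1}B.\tag{14}$$
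Thus $G^{(-1)}=G$, and $G^{(J)}$ will be our reduced model.

### C. Localization of the frequency response

In this subsection, $M'$ is any one of the matrices $M^{(i)}$, and $0\le j<J$. We put
$$h_j(\sigma):=\frac{k}{S_j}\Big(\frac1\sigma+\theta_j\Big).\tag{15}$$
We show that the response to any terminal input has little energy outside $F_j$. It is essential that the same sets $F_j$ work for all frequencies, both before and after lumping.

**Lemma 3:** Every $a\ge0$ supported on $T$ with $\|a\|_2=1$ can be written as $a=L_0\phi+\xi$, where $\phi,\xi\ge0$, $\operatorname{supp}\phi\subset F_j$, $\mathcal E(\phi)\le kS_j$, and $\|\xi\|_{\sigma,*}^2\lesssim h_j(\sigma)$ for all $\sigma>0$.

*Proof:* Write $F=F_j$, and let $\Theta:=\operatorname{diag}(\nu_j(v)/\psi_j(v))_{v\in F}$. Define $\phi:=((L_0)_{FF}+\Theta)^{-1}a_F$, extended by zero, and $\xi:=a-L_0\phi$. Then $\phi\ge0$. On $F$ we have $\xi=\Theta\phi\ge0$, and outside $F$ we have $\xi(v)=a(v)+\sum_{u\sim v}w_{uv}\phi(u)\ge0$.

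Hence $a\mapsto\xi$ is a linear map $\Pi$ with nonnegative entries and unit column sums. For the input $\mathbf 1_T$ the construction gives $\phi=(k/S_j)\psi_j$, so $\Pi\mathbf 1_T=(k/S_j)\nu_j$. The Cauchy–Schwarz inequality gives $\xi(v)^2\le(k/S_j)\nu_j(v)\,(\Pi a^2)(v)$, where $a^2$ is the entrywise square. Therefore
$$|\xi^\top x|^2\le\frac k{S_j}\sum_v\nu_j(v)|x(v)|^2 .$$

Now $\nu_j=z_*+z_0+\dots+z_j$, and each layer occurs in $M'$ either unchanged or lumped. By (13), $\sum z_l|x|^2\le2\sum\hat z_l|x|^2+8\theta_l\mathcal E(x)$. Since $\theta_0+\dots+\theta_j\le2\theta_j$, we obtain
$$\sum_v\nu_j(v)|x(v)|^2\le2x^\dagger M'x+16\theta_j\mathcal E(x)\lesssim(\sigma^{-1}+\theta_j)\|x\|_\sigma^2 .$$
This proves the bound for $\xi$.

Finally, every node of $F$ is joined to $V\setminus F$ by a path with at most $|F|\le S_j$ edges. By (9),
$$\mathcal E(\phi)=\phi^\top(a-\xi)\le\sqrt k\,\max\phi\le\sqrt{kS_j\,\mathcal E(\phi)}.\qquad\square$$

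Let $a$ be a complex unit vector supported on $T$. Then
$$\|a\|_{\sigma,*}^2\le1/\sigma,\qquad\|a\|_{\sigma,*}^2\lesssim N^2h_j(\sigma).\tag{16}$$
The first inequality follows from (a), and it implies the second for $j=0$. For $j\ge1$, apply Lemma 3 to $|a|$ and use $\|L_0\phi\|_{\sigma,*}^2\le\mathcal E(\phi)\le kS_j\le N^2h_j(\sigma)$.

**Theorem 1:** Let $a$ be a complex unit vector supported on $T$, and let $x(s):=(L+sM')^{-1}a$. Let $x^F(s)$ be the vector supported on $F=F_j$ that satisfies $(L+sM')x^F(s)=a$ on $F$. Then, for $\operatorname{Re}s\ge0$ and $|s|=\sigma>0$,
$$\|x(s)-x^F(s)\|_\sigma^2\lesssim h_j(\sigma)\log N.\tag{17}$$

*Proof:* Define the residual $\rho_s(a):=a-(L+sM')x^F(s)$. It vanishes on $F$ and equals $a(v)+\sum_{u\sim v}w_{uv}x^F(u)$ at $v\notin F$. Moreover, $x-x^F=(L+sM')^{-1}\rho_s(a)$.

First let $s=\alpha>0$ be real and $a\ge0$, so that $\rho:=\rho_\alpha(a)\ge0$. With $\phi$ and $\xi$ from Lemma 3, we have $a\le(L+\alpha M')\phi+\xi$. Hence $x\le\phi+(L+\alpha M')^{-1}\xi$. Since $\rho$ vanishes on $F$,
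$$\|\rho\|_{\alpha,*}^2=\rho^\top(x-x^F)=\rho^\top x\le\rho^\top(L+\alpha M')^{-1}\xi\le\|\rho\|_{\alpha,*}\|\xi\|_{\alpha,*}.$$
Thus $\|\rho\|_{\alpha,*}^2\lesssim h_j(\alpha)$.

For general $a$ and $\operatorname{Re}s=\alpha>0$, inequality (8) gives $|\rho_s(a)|\le\rho_\alpha(|a|)$. By (7) and $\|\cdot\|_{|s|,*}\le\|\cdot\|_{\alpha,*}$,
$$\|x(s)-x^F(s)\|_{|s|}^2\lesssim h_j(\operatorname{Re}s).\tag{18}$$

To reach the imaginary axis, fix $\sigma$ and put $\Lambda:=\log N>1$. The function $y(\zeta):=x(\sigma e^\zeta)-x^F(\sigma e^\zeta)$ is holomorphic for $|\zeta|<\pi$, and $|\sigma e^\zeta|\asymp\sigma$ there. For $|\zeta|\le\pi/2-1/\Lambda$ we have $\operatorname{Re}(\sigma e^\zeta)\gtrsim\sigma/\Lambda$, so (18) gives $\|y(\zeta)\|_\sigma^2\lesssim\Lambda h_j(\sigma)$. For $|\zeta|\le3\pi/4$, (7) and (16) give $\|y(\zeta)\|_\sigma^2\lesssim N^2h_j(\sigma)$.

Apply Hadamard's three circles theorem to linear functionals of $y$. For $|\zeta|\le\pi/2$ it yields
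$$\|y(\zeta)\|_\sigma^2\lesssim\Lambda^{1-t}N^{2t}h_j(\sigma),\qquad t=\frac{\log\frac{\pi/2}{\pi/2-1/\Lambda}}{\log\frac{3\pi/4}{\pi/2-1/\Lambda}}\le\frac5\Lambda .$$
Since $N^{2t}\le e^{10}$, this proves (17). $\square$

## IV. PROPOSED ALGORITHM AND ITS PROPERTIES

### A. Proposed algorithm

**Algorithm 1** Kron reduction with capacity reconstruction.

**Input:** System (1) and an integer $N$ with $\max\{k,3\}\le N<\mu$.
**Output:** Reduced model (2).

1. Solve (10) for $S=S_0,\dots,S_{J-1}$, and form the layers (12).
2. Lump each layer $z_j$ into $\hat z_j$ by the grouping in the proof of Lemma 2.
3. Put $\hat m:=z_*+\hat z_0+\dots+\hat z_J$ and $X:=\operatorname{supp}\hat m$.
4. Return the Kron model (4).

The algorithm uses $J$ convex quadratic programs, tree traversals, and one Schur complement, so it runs in polynomial time. It solves no Lyapunov or Sylvester equation and no nonconvex problem. Steps 1–3 do not use $g$. Hence the same nodes and capacities serve for every choice of leaks.

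### B. Error bound of proposed algorithm

**Theorem 2:** Under the assumptions of Section II-A, Algorithm 1 returns a stable Kron model of order
$$r\le N\big(1+\min\{\Delta,\,4N/k\}+4\lceil\log_2(\mu/N)\rceil\big).\tag{19}$$
With $\delta:=kN^{-1}\log^2N$, it satisfies
$$\|G(s)-G_r(s)\|_2\lesssim\delta\,|s|^{-1/2}\qquad(\operatorname{Re}s\ge0,\ s\ne0),\tag{20}$$
$$\|G-G_r\|_{H^2}\lesssim\delta\sqrt{k\log\mu}.\tag{21}$$

*Proof:* We have $T\subset X$ by (a). The support of $z_*$ has at most $N$ nodes. The support of $\hat z_0$ has at most $4N^2/k$ nodes by Lemma 2. It also consists of neighbors of $F_0$, of which there are at most $\Delta\sum_{v\in F_0}m_v\le\Delta N$. Each remaining layer contributes at most $4N$ nodes. This proves (19).

Let $\operatorname{Re}s\ge0$, $\sigma:=|s|>0$, and $\Lambda:=\log N$. Let $a,b$ be unit vectors supported on $T$.

*Step 1: Changes outside $F_j$.* In the notation of Theorem 1, with subscripts indicating the input,
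$$b^\top(x_a-x_a^F)=(x_b-x_b^F)^\top(L+sM')(x_a-x_a^F),$$
because $(L+sM')(x_a-x_a^F)$ vanishes on $F$. By (17), this quantity is $O(\Lambda h_j(\sigma))$. The vector $x_a^F$ depends only on the restriction of $M'$ to $F$. All the matrices $M^{(i)}$ agree on $F_0$, and $M^{(j)}$ agrees with $M^{(J)}$ on $F_j$. Hence, for $0\le j<J$,
$$\|G(s)-G_r(s)\|_2\lesssim\Lambda h_0(\sigma),\qquad\|G^{(j)}(s)-G_r(s)\|_2\lesssim\Lambda h_j(\sigma).\tag{22}$$

*Step 2: Lumping one layer.* Let $0\le j\le J$, $x:=(L+sM^{(j-1)})^{-1}a$, and $y:=(L+sM^{(j)})^{-1}b$. The resolvent identity gives
$$b^\top x-y^\top a=s\sum_vz_j(v)\Big[\big(x(\tau_jv)-x(v)\big)y(\tau_jv)+x(v)\big(y(\tau_jv)-y(v)\big)\Big].$$
We have $\operatorname{diag}(z_j)\preceq M^{(j-1)}$ and $\operatorname{diag}(\hat z_j)\preceq M^{(j)}$. By (13) and the Cauchy–Schwarz inequality, the right side has modulus at most $4\sqrt{\theta_j\sigma}\,\|x\|_\sigma\|y\|_\sigma$, where each norm uses the corresponding capacity matrix.

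This estimate of the sum holds for arbitrary vectors $x,y$, and the sum involves only values outside $F=F_{j^-}$. We may therefore replace $x,y$ by $x-x^F,\,y-y^F$ and use (17). Alternatively, we may keep $x,y$ and use (7) and (16). Thus, for every $0\le l<J$,
$$\|G^{(j-1)}(s)-G^{(j)}(s)\|_2\lesssim2^j\sqrt\sigma\,\min\{\Lambda h_{j^-}(\sigma),\,N^2h_l(\sigma)\}.\tag{23}$$

*Step 3: Proof of (20).* If $1\le\sigma\le(N/k)^2$, then $h_0(\sigma)\lesssim(k/N)\sigma^{-1/2}$, and (22) applies. If $\sigma>(N/k)^2$, we use
$$\|G(s)-G_r(s)\|_2\le6/\sigma,\tag{24}$$
which follows from (7) and (16).

If $\sigma<1$, let $i$ be the largest index in $\{0,\dots,J\}$ with $4^i\sigma\le1$. For $j\le i$ we have $h_j(\sigma)\lesssim k/(N2^j\sigma)$. Summing (23) with $l=i^-$ gives
$$\|G(s)-G^{(i)}(s)\|_2\lesssim\frac{k}{N\sqrt\sigma}\sum_{j\le i}\min\{\Lambda,\,N^22^{j-i}\}\lesssim\frac{k\Lambda^2}{N\sqrt\sigma}.$$
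If $i=J$, this is (20). Otherwise $2^{i+1}>\sigma^{-1/2}$, and (22) bounds $\|G^{(i)}(s)-G_r(s)\|_2$ by $O(k\Lambda/(N\sqrt\sigma))$.

*Step 4: Low frequencies.* Let $m'$ be $m$ or $\hat m$, and let $M'=\operatorname{diag}(m')$. Both vectors have sum $\mu$. Put $\gamma:=\mathbf 1^\top g+s\mu$ and $p:=(g+sm')/\gamma$. Then $\mathbf 1^\top p=1$, $\|p\|_1\le\sqrt2$, and $(L+sM')\mathbf 1=\gamma p$. With $a^\circ:=a-(\mathbf 1^\top a)p$, and $b^\circ$ defined likewise,
$$b^\top(L+sM')^{-1}a=\frac{(\mathbf 1^\top a)(\mathbf 1^\top b)}\gamma+b^{\circ\top}(L+sM')^{-1}a^\circ .$$
The first term is the same for $m$ and $\hat m$. The vector $a^\circ$ has sum zero and $\|a^\circ\|_1\le3\sqrt k$, so (9) gives $\|a^\circ\|_{\sigma,*}\le3\sqrt{kn}$. The same holds for $b^\circ$. By (7),
$$\|G(s)-G_r(s)\|_2\lesssim kn\le\mu^2.\tag{25}$$

*Step 5: Integration.* Use (25) for $|\omega|\le\mu^{-6}$, (20) for $\mu^{-6}\le|\omega|\le\mu^2$, and (24) for $|\omega|\ge\mu^2$. Since $\|\cdot\|_F^2\le k\|\cdot\|_2^2$,
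$$\|G-G_r\|_{H^2}^2\lesssim k(\mu^{-2}+\delta^2\log\mu).$$
Finally, $\delta\ge1/N>1/\mu$, and (21) follows. $\square$

**Corollary 1:** Let $0<\epsilon<1$, and let the assumptions of Section II-A hold.

(i) There is a Kron model with $\|G-G_r\|_{H^2}\le\epsilon\sqrt k$ and
$$r\lesssim\min\big\{k\epsilon^{-1}(\Delta+\log\mu)\log^{5/2}\mu,\ \ k\epsilon^{-2}\log^5\mu\big\}.$$

(ii) If $M=I_n$ and $L_{vv}\le D$ for all $v$, there is a Kron model with $\|G-G_r\|_{H^2}\le\epsilon\|G\|_{H^2}$ and $r\le C_Dk\epsilon^{-1}\log^{7/2}n$, where $C_D$ depends only on $D$.

*Proof:* For (i), take $N:=\lceil Ck\epsilon^{-1}\log^{5/2}\mu\rceil$ with a large universal $C$. If $N\ge\mu$, keep the whole network. Otherwise apply Theorem 2 and use $\log N\le\log\mu$.

For (ii), Jensen's inequality gives $(e^{-tL})_{aa}\ge e^{-Dt}$, so $\|G\|_{H^2}^2\ge k/(2D)$. Also $\Delta\le D$ and $\mu=n$. Apply (i) with $\epsilon/\sqrt{2D}$. $\square$

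We add three remarks.

(i) Suppose that the same shift $-\alpha I$, with $\alpha>0$, is added to the state matrices of (1) and (2). This replaces $s$ by $s+\alpha$, so (20) bounds the $H^\infty$ error of the shifted pair by $O(\delta/\sqrt\alpha)$.

(ii) For general positive lower bounds $w_*$ and $m_*$ on the weights and capacities, rescaling multiplies (20) and (21) by $(w_*m_*)^{-1/2}$. It also replaces $\mu$ by $\mu/m_*$ and $\Delta$ by $m_*\Delta$. The bounds therefore weaken in the presence of very weak edges.

(iii) Inequality (20) is an additive bound. We do not claim a small relative error at each individual frequency.

### C. Reduced models on a minor

Kron reduction may create many edges. This can be avoided at the cost of a larger order.

**Corollary 2:** Under the assumptions of Corollary 1(ii), relative $H^2$ error $\epsilon$ is attained by a stable network (2) whose graph is a minor of the original graph. The terminals lie in distinct nodes of the minor, which has at most $C'_Dk\epsilon^{-3}\log^{9/2}n$ nodes and edges.

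*Proof:* Let $\epsilon':=c\epsilon$ with a small universal $c$, and take the Kron model of Corollary 1(ii) for $\epsilon'$. Add to the original graph a ground node $o$, joined to each $v$ with $g_v>0$ by an edge of weight $g_v$. Apply Appendix B with accuracy $\epsilon'$ to the $r$-dimensional space of zero-sum vectors supported on $X\cup\{o\}$.

The nodes of $X\cup\{o\}$ have distinct images, since otherwise some nonzero vector of this space would be mapped to zero. Delete the image of $o$ and regard its edges as leaks. We obtain a minor of the original graph with $O(r\log(2r)/\epsilon'^2)$ nodes and edges. Its Kron reduction $L_r'$ onto $X$ satisfies
$$(1+\epsilon')^{-1}L_r\preceq L_r'\preceq(1-\epsilon')^{-1}L_r .$$

Put $G'(s):=B_r^\top(L_r'+sM_r)^{-1}B_r$. For $\omega>0$, let $W:=(L_r+\omega M_r)^{-1/2}B_r$. By the resolvent identity and (7), $G'(\mathrm i\omega)-G_r(\mathrm i\omega)=W^\top EW$ with $\|E\|_2\lesssim\epsilon'$. Hölder's inequality for Schatten norms gives
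$$\|W^\top EW\|_F\le\|E\|_2\|W^\top W\|_F=\|E\|_2\|G_r(\omega)\|_F.$$
The spectral theorem gives $0\preceq G_r(\omega)\preceq\operatorname{Re}G_r(\mathrm i\omega)-\operatorname{Im}G_r(\mathrm i\omega)$. Hence $\|G'-G_r\|_{H^2}\lesssim\epsilon'\|G_r\|_{H^2}$.

Give the images of $X$ the capacities $\hat m$, and give the other nodes of the minor a common capacity $\kappa>0$. As $\kappa\to0$, the transfer function converges pointwise to $G'$. By (7), it is dominated on the imaginary axis by a fixed multiple of $\min\{1,1/|\omega|\}$. It thus converges in $H^2$, and a sufficiently small $\kappa$ completes the proof. $\square$

## V. LOWER BOUNDS

Both lower bounds concern unit networks, to which Corollary 1(ii) applies with $D=4$.

### A. Arbitrary linear models

**Theorem 3:** There is a universal $c>0$ with the following property. For all $k\ge1$ and $q\ge3$, there is a unit network with $k$ terminals and $n=kq$ nodes such that every stable linear system $\tilde G$ of order $r\le ck\log q$ satisfies $\|G-\tilde G\|_{H^2}\ge\frac12\|G\|_{H^2}$.

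*Proof:* Take the cycle of length $n$ with leak $q^{-2}$, and let every $q$th node be a terminal. The impulse response $H(t)=B^\top e^{-tL}B$ is symmetric and nonnegative, so its norm is at most its row sum. Folding onto the cycle of length $q$ gives
$$\|H(t)\|_2\le\frac{e^{-t/q^2}}q\sum_{p=0}^{q-1}e^{-4t\sin^2(\pi p/q)}\le e^{-t/q^2}\Big(\frac1q+\frac{\sqrt\pi}{4\sqrt t}\Big)\le t^{-1/2}.$$
For $1\le t\le q^2$, the Fourier modes of the original cycle with $|p|\le n/(2\pi\sqrt t)$ give $H_{aa}(t)\ge e^{-2}/(2\pi\sqrt t)$. Hence $\|G\|_{H^2}^2\gtrsim k\log q$.

Following [16], associate with $G$ the operator $\Gamma_G$ on $L^2((0,\infty),\mathbb C^k)$ with kernel $\pi^{-1/2}(t\tau)^{-1/4}H(t+\tau)$. Since $\int_0^x(t(x-t))^{-1/2}dt=\pi$, its Hilbert–Schmidt norm is $\|G\|_{H^2}$. Schur's test with the function $t^{-1/2}$ gives
$$\|\Gamma_G\|\le\pi^{-1/2}\int_0^\infty x^{-3/4}(1+x)^{-1/2}dx\lesssim1 .$$
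We may assume that $\tilde G$ is strictly proper, and then $\Gamma_{\tilde G}$ has rank at most $r$. The Eckart–Young theorem yields $\|G-\tilde G\|_{H^2}^2\ge\|G\|_{H^2}^2-r\|\Gamma_G\|^2$, which proves the claim. $\square$

### B. Structured models

**Theorem 4:** There is a universal $C$ with the following property. For every $r\ge3$, there is a unit network with $k\le C\log^2r$ and $n\le r^C$ such that every structured model (6) of order at most $r$ satisfies
$$\|G-\tilde G\|_{H^2}\ge\frac{\|G\|_{H^2}}{Cr\log^Cr}.$$

Together with Corollary 1(ii), this determines the minimax relative error over unit networks with these bounds on $k$ and $n$. It is $1/r$ up to powers of $\log r$, and Algorithm 1 attains it.

We first treat an auxiliary network. Let $d\ge2$ and $\Omega:=\{\pm1\}^d$. Start from the hypercube graph on $\Omega$. For each subcube $a\subset\Omega$ of codimension at most two, add a terminal joined to all points of $a$. There are $k=2d^2+1$ terminals. All edges have weight one, and the capacity and leak of each node both equal its degree. Let $G^\square$ be the transfer function.

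**Lemma 4:** There is a universal $C_1$ such that every structured model of order at most $2^{d-1}$ satisfies
$$\sup_{\operatorname{Re}s\ge1/2}\|G^\square(s)-\tilde G(s)\|_2\ge d^{-C_1}2^{-d}.$$

*Proof:* Write the supremum as $\eta2^{-d}$, and suppose that $\eta<d^{-C_1}$. We show that the nodes of $\tilde G$ must represent more than half of the points of $\Omega$.

*Step 1: The original network.* All points of $\Omega$ have the same degree $m_0\asymp d^2$. Put $Q:=L_{\Omega\Omega}/m_0=\kappa I+L_{\rm cube}/m_0$, where $1\le\kappa\le2$ and $L_{\rm cube}$ is the Laplacian of the hypercube. With $f_a:=(2^dm_0)^{-1/2}\mathbf 1_a$, the matrix $Y:=2^{-d}(G^\square)^{-1}$ has entries
$$Y_{ab}(s)=(s+2)2^{-d}|a|\,\delta_{ab}-f_a^\top(sI+Q)^{-1}f_b .$$

Let $c\in(0,1)$ be a small universal constant, fixed at the end. The constants implicit below do not depend on it. Put $\sigma_1:=1/c$ and $P:=(\sigma_1+\kappa)(\sigma_1I+Q)^{-1}$. This stochastic matrix multiplies each multilinear monomial of degree $j$ by $1/(1+j\beta)$, where $\beta:=2/(m_0(\sigma_1+\kappa))$. One step of $P$ thus changes a given coordinate with probability
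$$\vartheta:=\frac{\beta}{2(1+\beta)}\asymp\frac c{d^2},$$
and changes two given coordinates with probability $\beta^2/(2(1+\beta)(1+2\beta))\le2\vartheta^2$. Put $\rho:=c\vartheta/d^2$ and $\sigma_0:=\rho^{-2}\ge\sigma_1$.

*Step 2: Inner products in the reduced network.* Within distance $1/2$ of the interval $[1,\sigma_0]$ we have $\|Y(s)\|_2\le K:=\sigma_0+k+3$. For large $C_1$ we have $\eta K\le1/2$. Then $\tilde G$ is invertible on this region, and $\tilde Y:=2^{-d}\tilde G^{-1}$ satisfies $\|\tilde Y-Y\|_2\le2K^2\eta$.

In particular, $D_1$ and $D_2$ are invertible, and the terminals of $\tilde G$ are distinct nodes. Let $W$ be the set of its other nodes. By block elimination,
$$\tilde Y_{ab}(s)=(\text{an affine function of }s)-\alpha_a\alpha'_b\,\tilde f_a^\top(sI+\tilde Q)^{-1}\tilde f_b .$$
Here $\alpha_a,\alpha'_b$ are real, $\tilde f_a\in\mathbb R^W$ is nonnegative, and $\tilde Q:=\tilde M_{WW}^{-1/2}\tilde L_{WW}\tilde M_{WW}^{-1/2}$.

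For $i\in\{0,1,2\}$, take the divided difference of $\tilde Y_{ab}-Y_{ab}$ at $\sigma_0$, repeated four times, and $\sigma_1$, repeated $i$ times. The affine terms vanish. Put $R_i(\lambda):=(\sigma_0+\lambda)^{-4}(\sigma_1+\lambda)^{-i}$. The mean value theorem for divided differences and Cauchy's estimate give
$$\big|\alpha_a\alpha'_b\,\tilde f_a^\top R_i(\tilde Q)\tilde f_b-f_a^\top R_i(Q)f_b\big|\le64K^2\eta .$$
Both bilinear expressions are nonnegative and symmetric in $a,b$. The inequality therefore persists when $\alpha_a\alpha'_b$ is replaced by $|\alpha_a\alpha'_b|$, by $|\alpha_b\alpha'_a|$, or by their geometric mean.

Define
$$h_a:=\sqrt{m_0|\alpha_a\alpha'_a|}\,(\sigma_0+\kappa)^2(\sigma_0I+\tilde Q)^{-2}\tilde f_a,\qquad\tilde P:=(\sigma_1+\kappa)(\sigma_1I+\tilde Q)^{-1}.$$
These are entrywise nonnegative, and $\tilde P$ is symmetric with $\|\tilde P\|_2\le3$. Each $\mathbf 1_a$ is a polynomial of degree at most two. On such polynomials, $(\sigma_0+\kappa)^4(\sigma_0I+Q)^{-4}$ differs from the identity by $O(1/\sigma_0)$. For fixed $c$, all the parameters are polynomially bounded in $d$. Thus, for sufficiently large $C_1$,
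$$h_a^\top\tilde P^ih_b=2^{-d}\,\mathbf 1_a^\top P^i\mathbf 1_b+O(\rho^2)\qquad(i=0,1,2).\tag{26}$$
Consider any linear relation among the vectors $\mathbf 1_a$ and $P\mathbf 1_a$ with boundedly many terms and bounded coefficients. By expanding a squared norm and using (26), the same relation holds among the $h_a$ and $\tilde Ph_a$ up to a vector of norm $O(\rho)$.

*Step 3: Rounding to the cube.* Write $h:=h_\Omega$, and let the subscript $i\pm$ denote the half-cube $\{x_i=\pm1\}$. Define $\pi:W\to\Omega$ by setting $\pi_i(v)=1$ if and only if $h_{i+}(v)\ge h_{i-}(v)$. Let $\chi_a$ denote multiplication by the indicator of $\pi^{-1}(a)$. Then
$$\|(1-\chi_{i\pm})h_{i\pm}\|_2^2\le h_{i+}^\top h_{i-}=O(\rho^2).$$
Let $a$ have codimension two, and let $b$ be either half-cube containing it. Then $0\le h_a\le h_a+h_{b\setminus a}=h_b+O(\rho)$, so $\|(1-\chi_b)h_a\|_2=O(\rho)$. Hence $\|(1-\chi_a)h_a\|_2=O(\rho)$ for every terminal $a$.

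Up to $O(\rho)$, the vector $h$ is the sum of the $h_b$ over the at most four subcubes $b$ parallel to $a$. It follows that
$$\|h_a-\chi_ah\|_2=O(\rho).\tag{27}$$

*Step 4: Almost uniformity.* For $x,y\in\Omega$, define
$$p(x):=\sum_{\pi(v)=x}h(v)^2,\qquad\Phi(x,y):=\sum_{\pi(u)=x,\ \pi(v)=y}h(u)\tilde P_{uv}h(v).$$
The function $\Phi$ is symmetric and nonnegative, and $\sum_xp(x)=1+O(\rho^2)$. For $i\ne j$, (26) and (27) give
$$\sum_{x_i\ne y_i,\ x_j\ne y_j}\Phi(x,y)\le2\vartheta^2+O(\rho).\tag{28}$$
The relation $P\mathbf 1_{i\mp}=(1-\vartheta)\mathbf 1_{i\mp}+\vartheta\mathbf 1_{i\pm}$ and (27) give $\|\chi_{i\pm}(\tilde P\chi_{i\mp}h-\vartheta h)\|_2=O(\rho)$. Multiplying entrywise by $h$ and using the Cauchy–Schwarz inequality, we obtain
$$\sum_x\Big|\sum_{y:\,y_i\ne x_i}\Phi(x,y)-\vartheta p(x)\Big|=O(\rho).\tag{29}$$

Let $x^i$ be $x$ with coordinate $i$ changed. By (28) and (29), $\sum_x|\Phi(x,x^i)-\vartheta p(x)|\lesssim d(\vartheta^2+\rho)$. The symmetry of $\Phi$ then gives
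$$\sum_x|p(x)-p(x^i)|\lesssim d(\vartheta+\rho/\vartheta).$$
Averaging over one coordinate is a contraction in $\ell^1$. Applying the $d$ averages successively shows that $p$ differs from its mean by $O(d^2(\vartheta+\rho/\vartheta))=O(c)$ in $\ell^1$.

On the other hand, $|W|\le2^{d-1}$, so $p$ vanishes on at least half of $\Omega$. Its $\ell^1$ distance from its mean is therefore at least $\frac12-O(\rho^2)$. This is a contradiction for small $c$. $\square$

*Proof of Theorem 4:* Let $d:=\lceil\log_2r\rceil+1$. We simulate the auxiliary network by a unit network. Denote the Laplacian and the degree matrix of the auxiliary graph by $L_0^\square$ and $M^\square$. Its total degree is $O(d^22^d)$, and each terminal has degree at least $2^{d-2}$.

For an integer $R\ge1$ to be chosen, put $\ell:=R^24^d$ and $t_*:=R\ell^2$. Replace each node $v$ by a balanced binary tree with $R\ell\deg(v)$ nodes. Replace each edge by a path with $\ell$ edges between the two trees, using distinct leaves for distinct paths. The new terminals are the roots of the terminal trees, and every node has leak $1/t_*$. This is a unit network with $R\ell\le n\lesssim R^3d^28^d$.

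Let $\operatorname{Re}s\ge1/2$, $z:=s+1$, and $\mathcal A:=L_0+(z/t_*)I_n$, so that $G(s/t_*)=B^\top\mathcal A^{-1}B$. For a terminal $b$, put $x_b:=(L_0^\square+zM^\square)^{-1}e_b$. The spectral theorem gives
$$\sum_v\deg(v)|x_b(v)|^2\le\frac1{|z|^2\deg(b)}\le\frac{4\cdot2^{-d}}{|z|^2}.\tag{30}$$
Let $u_b$ equal $\ell x_b(v)$ on the tree of $v$ and be linear on each path. Put $\rho_b:=e_b-\mathcal Au_b$. Then
$$G_{ab}(s/t_*)=\ell G^\square_{ab}(s)+u_a^\top\rho_b+\rho_a^\top\mathcal A^{-1}\rho_b.\tag{31}$$
We estimate $\rho_b$ in the dual norm of $L_0+I_n/t_*$, treating the paths and the trees separately.

At interior nodes of the paths, $\rho_b=-(z/t_*)u_b$. By (30), the sum of $|u_b|^2$ over these nodes is $O(\ell^32^{-d}/|z|^2)$. This part of $\rho_b$ therefore has squared dual norm $O(\ell2^{-d}/R)$, and it contributes $O(\ell2^{-d}/R)$ to $u_a^\top\rho_b$.

On each tree, $\rho_b$ sums to zero by the equation for $x_b$. The tree part thus contributes nothing to $u_a^\top\rho_b$. Its $\ell^1$ norm is at most $1+(2+|z|)\sum_v\deg(v)|x_b(v)|$, which is $O(d)$ by (30). The trees have diameter $O(\log n)$. By (9), the squared dual norm of this part is $O(d^2\log n)$, and $d^2\log n\lesssim R2^d=\ell2^{-d}/R$.

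By (7) and (31), there is a universal $C_2$ such that
$$\|\ell^{-1}G(s/t_*)-G^\square(s)\|_2\le C_2k2^{-d}/R\qquad(\operatorname{Re}s\ge1/2).\tag{32}$$
Choose $R:=\lceil2C_2kd^{C_1}\rceil$. Then $n\le r^C$ for a universal $C$.

Let $\tilde G$ be a structured model of order at most $r\le2^{d-1}$. Then $\ell^{-1}\tilde G(s/t_*)$ is also such a model. Every $E\in H^2$ satisfies $\|E(s)\|_2\le\|E\|_{H^2}/\sqrt{2\operatorname{Re}s}$. For $\operatorname{Re}s\ge1/2$, this gives
$$\ell^{-1}\|G(s/t_*)-\tilde G(s/t_*)\|_2\le\sqrt R\,\|G-\tilde G\|_{H^2}.$$
Lemma 4 and (32) now yield
$$\|G-\tilde G\|_{H^2}\ge\frac{d^{-C_1}2^{-d}}{2\sqrt R}.\tag{33}$$

It remains to bound $\|G\|_{H^2}$. For $1\le p\le n$, averaging (9) over a connected set of $p$ nodes containing $a$ gives $|x(a)|^2\le2p\,\mathcal E(x)+2\|x\|_2^2/p$. For $0<\omega\le1$, take $p=\lceil(\omega+1/t_*)^{-1/2}\rceil\le n$. By (7), $|G_{ab}(\mathrm i\omega)|\lesssim(\omega+1/t_*)^{-1/2}$. For $\omega\ge1$ we have $|G_{ab}(\mathrm i\omega)|\le1/\omega$. Hence $\|G\|_{H^2}^2\lesssim k^2\log t_*$.

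Since $2^d\le4r$, and $k$, $R$, and $\log t_*$ are polynomially bounded in $d$, (33) proves the theorem. $\square$

## VI. CONCLUSION

We showed that Kron reduction becomes a method with an a priori dynamic error bound once the retained nodes and their capacities are chosen by divisible sandpiles. For connected, undirected, unweighted networks with unit capacities and bounded degrees and leaks, $O(k\epsilon^{-1}\log^{7/2}n)$ nodes give relative $H^2$ error $\epsilon$. In the worst case, order $k\log(n/k)$ is necessary for linear models of any kind, and the rate $1/r$ cannot be improved by the structured models (6) beyond logarithmic factors.

The two lower bounds concern different regimes, and we have not proved that the product $k/\epsilon$ is necessary for every pair $(k,\epsilon)$. In particular, Theorem 4 lets $k$ grow like $\log^2r$, so reweighting may give faster rates for fixed $k$. The logarithmic factors and the exponent of $\epsilon$ in Corollary 2 have not been optimized. Directed networks are not covered.

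## APPENDIX

### A. Kron reduction

Let $L$ be a positive definite loopy Laplacian of a connected undirected graph. By [2, Lemma II.1 and Theorem III.4], its Schur complement $L_r$ in (4) is again a loopy Laplacian. Two nodes of $X$ are adjacent in $L_r$ exactly when the original graph joins them by a path with no interior node in $X$. Positive definiteness is inherited by every Schur complement.

### B. Spectral subspace sparsifiers

We use [17, Theorem 1.2] in the following form. Let $\mathcal L$ be the Laplacian of a connected weighted graph, let $\mathcal S\perp\mathbf 1$ be a subspace of dimension $p$, and let $0<\epsilon<1$. Then there is a reweighted minor with $O(p\log(2p)/\epsilon^2)$ edges whose Laplacian $\mathcal L_H$ satisfies
$$(1-\epsilon)x^\top\mathcal L^+x\le x_H^\top\mathcal L_H^+x_H\le(1+\epsilon)x^\top\mathcal L^+x\qquad(x\in\mathcal S).$$
Here $+$ denotes the pseudoinverse, and $x_H$ is obtained by summing $x$ over each contracted set. The construction deletes only edges outside a spanning tree, so the minor is connected.
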